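\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bx}{\bar{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pmin}{p_{\min}}
\DeclareMathOperator{\dom}{dom}

\title{The $o(1/k)$ Rate of Gradient Descent on Convex Problems\\
without the Descent Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee and Wright showed that gradient descent with a fixed step in
$(0,1/L]$ has objective error $o(1/k)$ on every convex function that
has a minimizer and an $L$-Lipschitz gradient. We derive this theorem
from the definitions in three displayed lines, in any inner-product
space and for the whole range of steps. The descent lemma, and with it
all integration, drops out, because the decrease of a step is measured
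by the gradient at its end instead of its start. Short proofs for the
line-search, proximal, and coordinate variants, and of the tightness of
the exponent, are also included.
\end{abstract}

\section{Introduction}\label{sec:intro}

We study the problem
\[
\min_{x\in H}\, f(x),
\]
where $H$ is a real inner-product space, not necessarily complete, and
$f$ is convex with an $L$-Lipschitz gradient. That is, for all
$x,y\in H$,
\begin{align}
\ip{\nabla f(x)}{y-x} &\le f(y)-f(x), \label{eq:cvx}\\
\|\nabla f(y)-\nabla f(x)\| &\le L\|y-x\|. \label{eq:lip}
\end{align}
The set of minimizers is denoted by $\Omega$ and the minimum by $f^*$.
Starting from any $x_0$, gradient descent with step $\alpha$ computes
\begin{equation}\label{eq:gd}
x_{k+1}\coloneqq x_k-\alpha\nabla f(x_k),\qquad k=0,1,2,\dotsc.
\end{equation}
The main theorem of Lee and Wright \cite[Theorem~1]{LW} sharpens the
textbook $O(1/k)$ estimate for this method.

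\begin{theorem}\label{thm:main}
Let $f$ satisfy \eqref{eq:cvx} and \eqref{eq:lip}, let
$\Omega\neq\emptyset$, and let $\alpha\in(0,1/L]$. Then the iterates
\eqref{eq:gd} satisfy $f(x_k)-f^*=o(1/k)$.
\end{theorem}

The earlier proofs of the full statement that we know first integrate
\eqref{eq:lip} along a segment to obtain the descent lemma,
\begin{equation}\label{eq:descent}
f(x+d)\le f(x)+\ip{\nabla f(x)}{d}+\tfrac{L}{2}\|d\|^2 .
\end{equation}
Its role is to bound the decrease $f(x_{k-1})-f(x_k)$ from below by
$\frac{\alpha}{2}\|\nabla f(x_{k-1})\|^2$. Our simplification is to use
the lower bound $\frac{\alpha}{2}\|\nabla f(x_k)\|^2$ instead. It serves
equally well, and it follows from \eqref{eq:cvx} as soon as
\eqref{eq:lip} is squared.

Section~\ref{sec:main} contains the complete proof, which invokes no
lemma, and compares it with the shortest earlier one.
Section~\ref{sec:reg} proves the other five theorems of \cite{LW}, and
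Section~\ref{sec:tight} shows that the exponent cannot be improved.
Neither of these two sections is needed for Theorem~\ref{thm:main}.

\paragraph{Related Work.}
Before \cite{LW}, Davis and Yin \cite{DY} and Salzo \cite{Sal} obtained
$o(1/k)$ rates for forward-backward splitting in Hilbert spaces. Salzo
and Villa \cite{SV} later treated random block updates, and Siegel and
Wojtowytsch \cite{SW} studied gradient flow and its discretization. All
of these works use the classical fact that a nonnegative, nonincreasing,
summable sequence is $o(1/k)$. The last line of our proof is the usual
argument for this fact; see \cite[Lemma~3]{DY}.

Two lines of work avoid \eqref{eq:descent}. Bello Cruz and Nghia
\cite{BN} combine convexity at the new iterate with the Cauchy--Schwarz
inequality. Their step condition corresponds to $\alpha<1/(2L)$, and
their $o(1/k)$ rate is proved in finite dimension. Closest to our
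argument is the analysis of adaptive steps by Malitsky and Mishchenko
\cite{MM20,MM24}. The idea of expanding the squared difference of
consecutive gradients and bounding the cross term by convexity is taken
from \cite[Section~2.1 and Lemma~2]{MM24}. That analysis admits
$\alpha=1/L$. It uses a further monotonicity lemma and a three-term
potential, and it yields $O(1/k)$ for the best iterate. What we add is
the observation that for a constant step the squared norm of the old
gradient cancels outright. What remains is one inequality that gives
both monotonicity of the objective and the bound needed for summability.

\section{Main Result on Unconstrained Smooth Problems}\label{sec:main}

Fix $\bx\in\Omega$ and write $g_k\coloneqq\nabla f(x_k)$,
$\Delta_k\coloneqq f(x_k)-f^*\ge0$, and $r_k\coloneqq\|x_k-\bx\|$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k\ge1$. Since $\alpha L\le1$, \eqref{eq:lip} gives
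$\|g_k-g_{k-1}\|\le\|g_{k-1}\|$. Squaring this and using \eqref{eq:cvx},
we get
\begin{equation}\label{eq:A}
\alpha\|g_k\|^2\le2\alpha\ip{g_k}{g_{k-1}}=2\ip{g_k}{x_{k-1}-x_k}
\le2(\Delta_{k-1}-\Delta_k).
\end{equation}
Put $V_k\coloneqq r_k^2+2\alpha\Delta_{k-1}\ge0$. By \eqref{eq:cvx},
\eqref{eq:gd}, and \eqref{eq:A}, in this order,
\begin{equation}\label{eq:B}
2\alpha\Delta_k\le2\alpha\ip{g_k}{x_k-\bx}
=r_k^2-r_{k+1}^2+\alpha^2\|g_k\|^2\le V_k-V_{k+1}.
\end{equation}
Thus $\{\Delta_k\}$ and $\{V_k\}$ are nonincreasing, $\{V_k\}$
converges, and
\begin{equation}\label{eq:C}
\alpha k\Delta_k\le\sum_{j=\lceil k/2\rceil}^{k}2\alpha\Delta_j
\le V_{\lceil k/2\rceil}-V_{k+1}\longrightarrow0 ,
\end{equation}
as claimed.
\end{proof}

\subsection{Comparison with Earlier Proofs}

The shortest earlier proof that we know joins the derivation at the
start of \cite[Section~2]{LW} to the tail sum of \cite[Lemma~3]{DY}.
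Written out from \eqref{eq:cvx} and \eqref{eq:lip}, it has five steps.
\begin{enumerate}
\item Express $f(x+d)-f(x)$ as the integral of the gradient along a
segment.
\item Estimate the integral by the Cauchy--Schwarz inequality and
\eqref{eq:lip}, obtaining \eqref{eq:descent}.
\item Substitute the gradient step and use
$\alpha-L\alpha^2/2\ge\alpha/2$, obtaining
$\alpha\|g_{k-1}\|^2\le2(\Delta_{k-1}-\Delta_k)$.
\item Expand $r_{k+1}^2$, obtaining
$2\alpha\Delta_{k+1}\le r_k^2-r_{k+1}^2$.
\item Sum over the second half of the iterations.
\end{enumerate}
The single line \eqref{eq:A} replaces steps 1--3, while \eqref{eq:B} and
\eqref{eq:C} correspond to steps 4 and 5. The saving is thus exactly the
descent lemma and its proof; a reader who takes that lemma for granted
will count three steps in either argument. The only fact from analysis
that remains is that a nonnegative nonincreasing sequence converges.

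The descent lemma is not present in disguise. Our proof applies word for
word to a nonsmooth convex $f$ with a minimizer and to the iteration
$x_{k+1}=x_k-\alpha g_k$, provided that the subgradients
$g_k\in\partial f(x_k)$ satisfy $\|g_k-g_{k-1}\|\le\|g_{k-1}\|$. In that
setting the conclusions of steps 3 and 4 can both fail. For example,
take $f(x)=\max\{x,0\}$, $\bx=0$, $\alpha=1$, and $x_0=1/4$. Then
$g_0=1$ and $g_k=0$ for $k\ge1$, but $2(\Delta_0-\Delta_1)=1/2$ and
$r_1=3/4>r_0$.

\subsection{The Closing Step for Other Methods}

The argument in \eqref{eq:C} does not refer to the algorithm. For any
nonnegative sequences $\{\Delta_k\}$ and $\{V_k\}$ and any $a>0$, it
shows that
\begin{equation}\label{eq:close}
\Delta_{k+1}\le\Delta_k\ \text{ and }\ 2a\Delta_k\le V_k-V_{k+1}
\ \text{ for all }k\ge1
\quad\Longrightarrow\quad k\Delta_k\to0 .
\end{equation}
We use it in this form below.

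\section{Regularized Problems}\label{sec:reg}

Now let the objective be $F\coloneqq f+\psi$, where $\psi$ is proper,
closed, and convex. Assume that $F$ attains its minimum $F^*$ at a point
$\bx$. The choice $\psi=0$ is allowed, so this section also covers
line searches and coordinate descent on smooth problems. The scheme of
proof is that of \cite{LW,Sal,SV}, arranged so that one computation
serves every method.

By \eqref{eq:cvx}, every $x\in\dom\psi$ satisfies
\begin{equation}\label{eq:gap}
F(x)-F^*\le\ip{\nabla f(x)}{x-\bx}+\psi(x)-\psi(\bx).
\end{equation}
Here we do use a weak form of \eqref{eq:descent}, which again needs no
integral. Applying \eqref{eq:cvx} at $x+d/2$ and at $x+d$, and then
\eqref{eq:lip}, gives
\begin{equation}\label{eq:mid}
f(x+d)-f(x)\le\tfrac12\ip{\nabla f(x+\tfrac12d)+\nabla f(x+d)}{d}
\le\ip{\nabla f(x)}{d}+\tfrac34L\|d\|^2 .
\end{equation}
The common computation is the standard three-point inequality for a
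proximal step (compare \cite{BT}), written in terms of the predicted
decrease used by Tseng and Yun \cite{TY}.

\begin{lemma}\label{lem:step}
Let $x\in\dom\psi$, $g\in H$, and $\alpha>0$. Suppose that $d$ minimizes
$\ip{g}{d}+\frac1{2\alpha}\|d\|^2+\psi(x+d)$, and put
$\delta\coloneqq\psi(x)-\psi(x+d)-\ip{g}{d}$. Then
$\delta\ge\|d\|^2/\alpha$, and for every $u\in\dom\psi$,
\begin{equation}\label{eq:step}
2\alpha\bigl(\ip{g}{x-u}+\psi(x)-\psi(u)\bigr)
\le\|x-u\|^2-\|x+d-u\|^2+2\alpha\delta .
\end{equation}
\end{lemma}

\begin{proof}
The optimality condition for $d$ is
$\psi(u)\ge\psi(x+d)-\ip{g+d/\alpha}{u-x-d}$ for all $u$, that is,
\[
\ip{g}{x-u}+\psi(x)-\psi(u)\le\delta+\tfrac1\alpha\ip{d}{u-x-d}.
\]
Taking $u=x$ proves the first claim. The second follows from
$2\ip{d}{u-x-d}=\|x-u\|^2-\|x+d-u\|^2-\|d\|^2$.
\end{proof}

\subsection{Proximal Gradient with Short Steps or Line Search}

The proximal gradient method sets $x_{k+1}\coloneqq x_k+d_k$, where
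$d_k$ is the minimizer in Lemma~\ref{lem:step} for $x=x_k$,
$g=\nabla f(x_k)$, and $\alpha=\alpha_k$. As in \cite{LW}, these
subproblems are assumed to be solvable, which is automatic when $H$ is
complete. The next statement contains Theorems~2, 4, and 5 of \cite{LW}.

\begin{theorem}\label{thm:prox}
Let $f$ satisfy \eqref{eq:cvx} and \eqref{eq:lip}, and let
$0<C_2\le\alpha_k\le C_1$ for all $k$. Suppose that either
\begin{enumerate}
\item[(a)] $C_1\le1/L$, or
\item[(b)] there is $\gamma>0$ such that
$F(x_{k+1})\le F(x_k)-\frac{\gamma}{2\alpha_k}\|d_k\|^2$ for all $k$.
\end{enumerate}
Then $F(x_k)-F^*=o(1/k)$, and $\{x_k\}$ is bounded.
\end{theorem}

\begin{proof}
Let $k\ge1$, so that $x_k\in\dom\psi$. Write
$\Delta_k\coloneqq F(x_k)-F^*$, and let $\delta_k$ be the number
$\delta$ of Lemma~\ref{lem:step} at step $k$. By \eqref{eq:mid},
\[
0\le\delta_k\le\Delta_k-\Delta_{k+1}+\tfrac34L\|d_k\|^2 .
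\]
In case (a) we have $L\|d_k\|^2\le\delta_k$, and in case (b) we have
$\|d_k\|^2\le(2C_1/\gamma)(\Delta_k-\Delta_{k+1})$. Hence
$0\le\delta_k\le c(\Delta_k-\Delta_{k+1})$, with $c=4$ or
$c=1+3LC_1/(2\gamma)$, respectively. Now \eqref{eq:gap} and
\eqref{eq:step} with $u=\bx$ give
\[
2C_2\Delta_k\le V_k-V_{k+1},\qquad
V_k\coloneqq\|x_k-\bx\|^2+2cC_1\Delta_k .
\]
The rate follows from \eqref{eq:close}, and $\|x_k-\bx\|^2\le V_1$.
\end{proof}

As noted in \cite{LW}, every fixed step $\alpha\in(0,2/L)$ falls under
(b). Indeed, \eqref{eq:descent} and $\delta_k\ge\|d_k\|^2/\alpha$ give
(b) with $\gamma=2-\alpha L$. This remark is the only place where we
use \eqref{eq:descent}.

\subsection{Proximal Coordinate Descent}

Let $H=\R^n$, with unit vectors $e_i$ and coordinates $x^{(i)}$, and let
$\psi(x)=\sum_{i=1}^n\psi_i(x^{(i)})$. In place of \eqref{eq:lip},
assume that
\begin{equation}\label{eq:coord}
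|\nabla_if(x+he_i)-\nabla_if(x)|\le L_i|h|
\qquad\text{for all $x$, $h$, and $i$.}
\end{equation}
Fix $\bar L_i\ge L_i>0$. For $x\in\dom\psi$, let $d_i(x)$ and
$\delta_i(x)$ be the quantities of Lemma~\ref{lem:step} on the real line
for the function $\psi_i$, the point $x^{(i)}$, $g=\nabla_if(x)$, and
$\alpha=1/\bar L_i$. The method is
\begin{equation}\label{eq:cd}
x_{k+1}\coloneqq x_k+d_{i_k}(x_k)\,e_{i_k},
\end{equation}
where the indices $i_k$ are independent and equal $i$ with probability
$p_i\ge\pmin>0$. We take $x_0\in\dom\psi$, so that the expected
objective is finite. Following \cite{LW}, which builds on \cite{Nes},
distance is measured by
\[
\rho(x)\coloneqq\sum_{i=1}^n\frac{\bar L_i}{p_i}
\bigl(x^{(i)}-\bx^{(i)}\bigr)^2 .
\]
The next statement contains Theorems~3 and 6 of \cite{LW}.

\begin{theorem}\label{thm:cd}
Let $f$ satisfy \eqref{eq:cvx} and \eqref{eq:coord}. Then the iterates
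\eqref{eq:cd} satisfy $\E[F(x_k)]-F^*=o(1/k)$, and $\E[\rho(x_k)]$ is
bounded.
\end{theorem}

\begin{proof}
Fix $x\in\dom\psi$ and put $y_i\coloneqq x+d_i(x)e_i$. In the direction
$e_i$, \eqref{eq:mid} holds with $L_i$ in place of $L$. Since
$L_id_i(x)^2\le\delta_i(x)$, we find as in case (a) above that
\begin{equation}\label{eq:cddec}
0\le\delta_i(x)\le4\bigl(F(x)-F(y_i)\bigr).
\end{equation}
Apply \eqref{eq:step} in coordinate $i$ with $u=\bx^{(i)}$, multiply by
$\bar L_i$, and sum over $i$. With
$W\coloneqq\rho+(8/\pmin)(F-F^*)$, \eqref{eq:gap} and \eqref{eq:cddec}
then give
\[
2\bigl(F(x)-F^*\bigr)
\le\sum_{i=1}^n\Bigl(p_i\bigl(\rho(x)-\rho(y_i)\bigr)+2\delta_i(x)\Bigr)
\le\sum_{i=1}^np_i\bigl(W(x)-W(y_i)\bigr).
\]
Set $x=x_k$ and take expectations, which are finite sums. For
$\Delta_k\coloneqq\E[F(x_k)]-F^*$ and $V_k\coloneqq\E[W(x_k)]$, the
result is $2\Delta_k\le V_k-V_{k+1}$. By \eqref{eq:cddec},
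$\{\Delta_k\}$ is nonincreasing. The rate follows from
\eqref{eq:close}, and $\E[\rho(x_k)]\le V_0$.
\end{proof}

\section{Tightness of the Exponent}\label{sec:tight}

Lee and Wright argue informally that the functions $x^p$ rule out a
general rate $O(1/k^{1+\epsilon})$. Their example can be verified as
follows; finer lower bounds for gradient flow are given in \cite{SW}.

Given $\epsilon>0$, choose an even $p\ge4$ with $p/(p-2)<1+\epsilon$.
Let $f(x)=x^p$ on $[-1,1]$ and $f(x)=1+p(|x|-1)$ elsewhere. Then $f$ is
convex, $f^*=0$, and \eqref{eq:lip} holds with $L=p(p-1)$. Take $x_0=1$
and $\alpha\in(0,2/L)$. Since $p\alpha<2/3$, the iterates
$x_{k+1}=x_k(1-p\alpha x_k^{p-2})$ stay in $(0,1]$. The function
$t\mapsto(1-t)^{2-p}$ is convex on $[0,2/3]$, so it is at most $1+Mt$
there, for some $M>0$. Therefore
\[
x_{k+1}^{2-p}\le x_k^{2-p}\bigl(1+Mp\alpha x_k^{p-2}\bigr)
=x_k^{2-p}+Mp\alpha .
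\]
It follows that $f(x_k)\ge(1+Mp\alpha k)^{-p/(p-2)}$, and so
$k^{1+\epsilon}f(x_k)\to\infty$. With $n=1$, $\psi=0$, and
$\alpha\le1/L$, this sequence is also an instance of each method in
Section~\ref{sec:reg}. Hence the exponent cannot be raised in any of the
three theorems.

\end{document}
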